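# Split Rank of Cuts from Few Linking Rows: A Dichotomy for Block-Angular Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey suggested that inequalities lifted from two tableau rows might provide cuts that are both numerically stable and of high rank. We study when such cuts exist for integer programs in which $m$ rows link $n$ blocks, each block being a lattice polytope of fixed dimension. Suppose that $n$ and all numbers in the program and in the cut have at most $L$ bits.

We prove that if the blocks have the integer decomposition property, then every valid inequality has split rank polynomial in $m$ and $L$. For fixed $m$ and polynomially bounded coefficients, the rank is therefore polylogarithmic in the number of variables. For blocks drawn from a fixed finite family we obtain a dichotomy. The same bound holds if the lattice points of each face generate the lattice of that face. Otherwise a single linking row with polynomially bounded coefficients can force rank linear in $n$. Finally, for bounded mixed integer blocks with at most two variables, we prove the polynomial bound, up to an error $2^{-L}$, for all cuts that remain valid under a feasibility tolerance of $2^{-L}$.

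## 1 Introduction

One reason to derive cuts from several rows is that Gomory mixed integer cuts, or equivalently split cuts [15], may need many rounds to reproduce them. The example of Cook et al. [6] has infinite split rank. For continuous nonbasic variables, the intersection cuts with this behavior were characterized by Dey and Louveaux [8] and Basu et al. [2]. Dey and Wolsey [9] lifted integer variables into two-row cuts, and closed with the hope that the resulting inequalities would combine high rank with numerical stability.

The goal of this paper is to determine whether a few rows can produce such cuts. We allow the cut to use all bounds and integrality conditions, and also any number of constraints that are local to small groups of variables. Thus we consider

$$P=\Big\{x\in Q_1\times\dots\times Q_n \;\Big|\; \sum_{j=1}^n A_jx_j=b\Big\},\tag{1}$$

where $A_j\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$, and each *block* $Q_j\subset\mathbb R^d$ is a polytope with integral vertices. Linking inequalities are covered by adding slack variables. An inequality $c\cdot x\le c_0$ with integer coefficients is *valid* if it holds at the integral points of $P$. The data have *size* $L\ge2$ if $n$, the vertex coordinates, and the entries of $A_j,b,c,c_0$ are at most $2^L$ in absolute value.

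Iterated split closures converge to the integer hull (Owen and Mehrotra [17]), and Bhardwaj and Narayanan [4] recently proved a polynomial bound on split rank. No general bound can be sublinear in the number of variables, even for 0-1 programs with linearly many rows (Dash and Dubey [7]). We show that (1) can behave exponentially better, and that this depends on an arithmetic property of the blocks.

Let $\kappa(Q)$ be the least positive integer such that, for all integers $k\ge1$ and $t\ge\kappa(Q)$ and all $p\in kQ\cap\mathbb Z^d$, the point $tp$ is a sum of $tk$ lattice points of $Q$. Put $\kappa(Q)=\infty$ if there is no such integer. The condition $\kappa(Q)=1$ is the integer decomposition property. It holds for all lattice intervals and polygons, and for polytopes defined by totally unimodular systems [3].

**Theorem 1.** *There are an absolute constant $C$ and constants $C_d$ with the following property. If $\kappa(Q_j)\le\kappa$ for all $j$ and the data have size $L$, then every valid inequality for (1) has split rank at most $C_d(\kappa^d mL)^C$.*

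For example, consider a bounded integer knapsack set with a fixed number of constraints and polynomially bounded data. Every valid inequality with polynomially bounded integer coefficients has split rank $(\log n)^{O(1)}$, however it was derived. If the blocks are given by non-integral relaxations, one adds their largest split rank to the bound. For blocks with two variables this is at most two [1].

Call a lattice polytope $F$ *spanning* if the vectors $(s,1)$, $s\in F\cap\mathbb Z^d$, generate the group of integral vectors in their linear span.

**Theorem 2.** *Let $\mathcal F$ be a finite family of lattice polytopes, and consider systems (1) with blocks in $\mathcal F$.*

1. *If every nonempty face of every member of $\mathcal F$ is spanning, then for data of size $L$ every valid inequality has split rank at most $C_{\mathcal F}(mL)^C$.*
2. *Otherwise, for infinitely many $n$ there is a system with $m=1$, $L=O(\log n)$ and no integral point, whose split closure is still nonempty after $\Omega(n)$ rounds.*

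In Sect. 2 we classify the blocks and introduce local norms. In Sect. 3 we prove a result on subset sums, which is used in Sect. 4 to select a split at a fractional point. Sects. 5 and 6 treat the two categories of blocks. In Sect. 7 we allow continuous variables and return to the inequalities of [9]. We conclude in Sect. 8.

The scheme of repeatedly halving the violation with the help of a barrier appears in [4]. Our task is to construct a potential whose range is polylogarithmic in $n$ and which still detects a useful split. Its weights are related to weighted barriers [13] and to sensitivities [12]. We also use dissociated sets [18, 10], Fourier-analytic rounding in the spirit of [11], and the lower bound method of [5].

## 2 Preliminaries

We write $\langle t\rangle$ for the representative of $t$ modulo 1 in $(-\frac12,\frac12]$, and $\|t\|=|\langle t\rangle|$. The notation $a\lesssim b$ means that $a\le C'b$ for a constant $C'$ depending only on $d$. In Sects. 2–5, constants in $O(\cdot)$ may also depend on $d$.

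**Definition 1.** The *split closure* of a compact convex set $K$ is

$$K^{(1)}=\bigcap_{a,a_0}\operatorname{conv}\{x\in K\mid a\cdot x\le a_0\ \text{ or }\ a\cdot x\ge a_0+1\},$$

where $a,a_0$ are integral and $a$ vanishes on any continuous variables. Put $K^{(0)}=K$ and $K^{(r+1)}=(K^{(r)})^{(1)}$. The *split rank* of an inequality is the least $r$ such that it holds on $K^{(r)}$. □

If $x\in K^{(r)}$, $r\ge1$, lies strictly inside a split, then it lies on a segment of $K^{(r-1)}$ that crosses the split. Hence, for every such $a$,

$$\text{there is } u \text{ with } x\pm u\in K^{(r-1)} \text{ and } a\cdot u=\|a\cdot x\|.\tag{2}$$

The next proposition divides the blocks into two categories.

**Proposition 1.** *For a lattice polytope $Q$, exactly one of the following is true.*

1. *Every nonempty face of $Q$ is spanning, and $\kappa(Q)<\infty$.*
2. *Some nonempty face is not spanning, and there are $k$ and $p\in kQ\cap\mathbb Z^d$ such that, for infinitely many $t$, the point $tp$ is not a sum of $tk$ lattice points of $Q$.*

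*Proof.* Suppose that all faces are spanning. By Gordan's lemma the pairs $(p,k)$ with $p\in kQ\cap\mathbb Z^d$ form a finitely generated monoid, so it suffices to treat one generator. Let $F$ be the face with $p/k$ in its relative interior. Then $(p,k)$ is an integer combination of the vectors $(s,1)$, $s\in F\cap\mathbb Z^d$. Some multiple $N(p,k)$ is a combination of all these vectors with positive integer coefficients. Dividing $t$ by $N$ with remainder shows that $t(p,k)$ is a nonnegative integer combination for all large $t$.

If $F$ is not spanning, take an integral vector in the span of these vectors but outside the group they generate. After adding a large multiple of their sum, it has the form $(p,k)$ with $p\in kF$. Its order modulo the group is some $N\ge2$. If $tp$ is a sum of $tk$ lattice points of $Q$, they all lie in $F$, and so $N$ divides $t$. □

A block $Q$ of size $L$ is described by integral inequalities with coefficients $2^{O(L)}$. We can therefore fix $\eta=2^{-O(L)}$ such that $Q^+=Q+[-\eta,\eta]^d$ satisfies

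$$kQ^+\cap\mathbb Z^d=kQ\cap\mathbb Z^d\qquad(k=1,\dots,6n).\tag{3}$$

**Definition 2.** For $x$ in the interior of $Q^+$, the *local norm* $\|\cdot\|_x$ has unit ball $\{v\mid x\pm v\in Q^+\}$. Its dual norm is $\|\alpha\|_x^*=\max\{\alpha\cdot v\mid x\pm v\in Q^+\}$, which is a concave function of $x$. □

**Proposition 2.** *Let $x\in Q$.*

1. *There is a basis $v_1,\dots,v_d$ of $\mathbb Z^d$ such that, with $\lambda_i=\|v_i\|_x$, we have $\sum_i|t_i|\lambda_i\lesssim\|\sum_it_iv_i\|_x$ for all real $t_i$. Consequently $\|\alpha\|^*_x$ and $\sum_i|\alpha\cdot v_i|/\lambda_i$ agree up to constant factors.*
2. *Let $X$ be a random lattice point of $Q$ whose mean $y$ satisfies $\|y-x\|_x\le1$. Then $\mathbb E\|X-x\|_x\lesssim1$. A value $s$ taken with probability at least $1/N$ satisfies $\|s-x\|_x\le2N+1$.*
3. *There is a function $\psi:Q\to[2^{-O(L)},1]$, independent of $x$, such that whenever $x\pm v\in Q$ and $\|v\|_x\le\frac13$,*
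$$\psi(x)-\tfrac12\big(\psi(x+v)+\psi(x-v)\big)\gtrsim\psi(x)\|v\|_x^2 .$$

*Proof.* 1. By John's theorem the norm is within a factor $\sqrt d$ of a Euclidean norm. For the latter, take a basis whose product of lengths is at most $2^{d(d-1)/4}$ times the determinant [14], and apply Cramer's rule.

2. For an event $E$ put $u=\mathbb E[(X-y)1_E]=-\mathbb E[(X-y)1_{E^c}]$. Then $y\pm u\in Q$. Averaging with $2x-y\in Q^+$ gives $\|u\|_x\le2$. The event $X=s$ gives the second claim. Taking for $E$ the event that the $i$th coordinate of $X-y$ in the above basis is positive shows that this coordinate has expected absolute value $\lesssim1/\lambda_i$. The first claim follows.

3. By Nesterov and Nemirovskii [16, Chap. 2], the interior of $Q^+$ carries a self-concordant barrier $F$ with parameter $\nu\lesssim1$. It satisfies $(DF(y)v)^2\le\nu D^2F(y)[v,v]$. Its Dikin ellipsoids lie in $Q^+$, that is, $D^2F(y)[v,v]\ge\|v\|_y^2$. Hence $\psi=e^{-F/(2\nu)}$ satisfies

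$$D^2\psi(y)[v,v]\le-\psi(y)\|v\|_y^2/(4\nu).$$

For $y\in[x-v,x+v]$ we have $\|v\|_y\ge\frac34\|v\|_x$, and $\psi(y)\ge\psi(x)/2$ by concavity and positivity. Integrating gives the inequality.

Scale $\psi$ so that its maximum on $Q$ is 1. For $x,y\in Q$ and $t=\eta2^{-L-2}$, the point $x+t(x-y)$ is interior to $Q^+$. Concavity gives $\psi(x)\ge t\psi(y)/2$, which proves the lower bound on $\psi$. □

We use Chernoff's bounds in the following form. If $S$ is a sum of independent variables with values in $[0,\beta]$, then for $t>0$,

$$\Pr(S\ge2\,\mathbb ES+t)\le e^{-t/\beta},\qquad \Pr(S\le\tfrac12\mathbb ES-t)\le e^{-t/\beta}.\tag{4}$$

## 3 Subset Sums in Finite Groups

Let $G$ be an abelian group with $|G|\le2^\Gamma$, where $\Gamma\ge2$ is an integer. A *character* is a homomorphism $G\to\mathbb R/\mathbb Z$. A sequence in $G$ is *dissociated* if its subset sums are distinct. It then has at most $\Gamma$ terms. Every element of a set is a $\{0,\pm1\}$-combination of any maximal dissociated subset.

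For a large absolute constant $C_0$ put

$$J=\lceil C_0\Gamma^5\rceil,\qquad \delta=1/(C_0\Gamma),\qquad \mu=J/\delta .$$

These parameters do not depend on the number $N$ below.

**Proposition 3.** *Let $g_1,\dots,g_N,u\in G$. Suppose that every character $\theta$ with $\sum_l\|\theta(g_l)\|\le\mu$ satisfies*

$$\|\theta(g_l)\|\le\delta\ \text{ for all } l,\qquad \Big\|\theta(u)-\tfrac12\sum_l\langle\theta(g_l)\rangle\Big\|\le\tfrac18.\tag{5}$$

*Then $u$ is a subset sum of $g_1,\dots,g_N$.*

*Proof.* Put $E(\theta)=\sum_l\min(\|\theta(g_l)\|,\delta)$. Assign the indices independently and uniformly to $J$ classes, and let $E_h(\theta)$ be the contribution of class $h$. By (4) and a union bound, some assignment satisfies

$$E(\theta)/(2J)-0.01\le E_h(\theta)\le2E(\theta)/J+0.01\quad\text{for all }h,\theta .$$

Let $\sigma_h$ be the sum of class $h$, and let $D_h$ be a maximal dissociated set of its subset sums. Choose $r$ uniformly from $D_h\cup\{0\}$, and let $Y_h$ be $r$ or $\sigma_h-r$ with equal probability. Do this independently for all $h$. Then $\sum_hY_h$ is always a subset sum. With $\mathbf e(t)=e^{2\pi it}$, we have

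$$|G|\Pr\Big(\sum_hY_h=u\Big)=\sum_\theta\mathbf e(-\theta(u))\prod_h\mathbb E\,\mathbf e(\theta(Y_h)).\tag{6}$$

Suppose that $E(\theta)\le J/10$. Then $\sum_l\|\theta(g_l)\|\le E(\theta)/(2\delta)\le\mu$, so (5) holds. Let $\tau_h$ be half the sum of $\langle\theta(g_l)\rangle$ over class $h$. For each $r$, the values $\theta(r)$ and $\theta(\sigma_h-r)$ are $\tau_h\pm t$ with $|t|\le E_h(\theta)/2<\frac14$. Hence $\mathbb E\,\mathbf e(\theta(Y_h))$ is a positive multiple of $\mathbf e(\tau_h)$. By (5), the term of $\theta$ in (6) has positive real part. The term of $\theta=0$ is 1.

Suppose instead that $E(\theta)>J/10$. Then $E_h(\theta)\ge0.04$ for every $h$. Adding terms $\langle\theta(g_l)\rangle$ of one sign, or taking a single large term, gives a subset sum $r$ of class $h$ with $\|\theta(r)\|\ge0.02$. So some $r\in D_h$ has $\|\theta(r)\|\ge0.02/\Gamma$. The variable $Y_h$ takes each of the values $0,r$ with probability at least $1/(4\Gamma)$. With an independent copy $Y_h'$,

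$$|\mathbb E\,\mathbf e(\theta(Y_h))|^2=\mathbb E\cos2\pi\theta(Y_h-Y_h')\le1-\Omega(\Gamma^{-4}).$$

For large $C_0$, the term of $\theta$ therefore has modulus less than $2^{-\Gamma}$. It follows that (6) is positive. □

## 4 Choice of the Split: Rounding Procedure

In this section (1) has size $L$ and $\kappa(Q_j)\le\kappa$. We attempt to round a fractional point, and obtain a split from the failure of the attempt.

Choose an integer $q=2^{O(L)}$ larger than $\|\sum_jA_jx_j-b\|_\infty$ on $\prod_jQ_j$, and put $G=(\mathbb Z/q\mathbb Z)^m$. An integral point of $\prod_jQ_j$ that satisfies the linking equations in $G$ belongs to $P$. We represent characters by row vectors $\theta\in\frac1q\mathbb Z^m$. Fix an integer $\Gamma\lesssim mL$ with $\Gamma\ge L$ and $|G|\le2^\Gamma$.

For $x\in\prod_jQ_j$, write $\|\cdot\|_j$ for the local norm of $Q_j$ at $x_j$, and define

$$W_j(\theta)=\min\Big(1,\ \min_{a\in\mathbb Z^d}\|\theta A_j-a\|_j^*\Big),\qquad W(\theta)=\sum_jW_j(\theta).$$

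The function $W_j$ is even and subadditive in $\theta$, and concave in $x_j$.

**Proposition 4.** *Suppose that $P$ has no integral point. Let $x\in P$, and let $\omega_1,\dots,\omega_n$ satisfy*

$$\omega_j\ge\frac{W_j(\theta)+1/n}{W(\theta)+1}\ \text{ for all }j,\theta,\qquad \bar\omega:=\sum_j\omega_j\lesssim\Gamma^2.\tag{7}$$

*Then there are $a\in\mathbb Z^{nd}$ and $\theta\in\mathbb R^m$ with*

$$\|a\cdot x\|\ge1/B,\qquad \|a_j-\theta A_j\|_j^*\le B\omega_j\ \text{ for all }j,$$

*where $B\lesssim(\kappa^d\Gamma)^{C}$ for an absolute constant $C$.*

*Proof.* Let $v_{ji}$ and $\lambda_{ji}$ be given by Proposition 2(1) for block $j$, and let $v_{ji}^*$ be the dual basis. Taking $\theta=0$ in (7) gives $\omega_j\ge1/n$. We use the parameters

$$D=C_1\kappa,\qquad \mu_1=C_2\kappa\mu,\qquad \delta_1=\frac1{C_3\kappa\mu_1\Gamma},$$

$$M=D^d\Big(1+\frac{\Gamma^2\mu_1}{\delta_1}\Big),\qquad M_1=C_4M^2,\qquad \rho=\frac{\delta}{C_5\mu M_1\bar\omega}.$$

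Here $C_1,\dots,C_5$ are large constants depending on $d$, chosen in this order.

**Step 1: a scale for each block.** Given $w_j>0$, let $k_j$ be the largest real $k\le1/w_j$ such that no $\lambda_{ji}$ lies in $(k,Dk)$. Only $d$ open intervals of ratio $D$ are excluded, so $k_j\ge D^{-d}/w_j$.

Call block $j$ *frozen* if $k_j<1$. In a block that is not frozen, call $i$ *active* if $\lambda_{ji}\le k_j$. Frozen blocks have no active indices. Put

$$V_j(\theta)=\min\Big(1,\sum_{i\text{ active}}\frac{\|\theta A_jv_{ji}\|}{\lambda_{ji}}\Big),\qquad V(\theta)=\sum_jV_j(\theta).$$

The function $V_j$ is even and subadditive, and it can only decrease when $w_j$ increases. By Proposition 2(1),

$$V_j(\theta)\lesssim W_j(\theta)\lesssim V_j(\theta)+1/k_j.\tag{8}$$

Start with $w_j=1/n$. While some $\theta$ has $V(\theta)\le\mu_1$ and $V_j(\theta)>\delta_1w_j$ for some $j$, increase every $w_j$ by $\Gamma V_j(\theta)/\delta_1$.

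A character used in this process satisfies $V_j(\theta)\le\delta_1w_j/\Gamma$ at all later times. So a signed sum of at most $\Gamma$ used characters cannot be used next. If the process made $\Gamma+1$ updates, these characters would be dissociated, which is impossible. It therefore stops after at most $\Gamma$ updates, and $\sum_j1/k_j\le M$ throughout. From now on $k_j$ and $V_j$ have their final values. Then

$$V(\theta)\le\mu_1\quad\Longrightarrow\quad V_j(\theta)\le\delta_1/k_j\ \text{ for all }j.\tag{9}$$

By (8), each used character has $W(\theta)\lesssim M$, and hence $W_j(\theta)\lesssim M\omega_j$ by (7). Summing the updates gives

$$1/k_j\le M_1\omega_j.\tag{10}$$

**Step 2: settled blocks.** Put $h_j=\lceil1/(M_1\omega_j)\rceil$. By (10), $h_j=1$ in frozen blocks and $h_j\le2k_j$ in the others. Call block $j$ *settled* if

$$\|h_jv_{ji}^*\cdot x_j\|\le\rho h_j/\lambda_{ji}\quad\text{for all }i.$$

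In a settled block, rounding coordinates gives a point $y_j$ with $h_jy_j\in\mathbb Z^d$ and $\|y_j-x_j\|_j\le d\rho\le\frac14$. Let $U$ be the set of unsettled blocks.

Suppose first that $\sum_{j\in U}\omega_j\ge\rho$. For $j\in U$, a violating index $i$ satisfies

$$1/\lambda_{ji}\le M_1\omega_j/\rho,\qquad o_j:=\|v_{ji}^*\cdot x_j\|>\rho/\lambda_{ji}.$$

Let $t$ be the least positive integer with $to_j\ge\omega_j/(8\bar\omega)$. If $t>1$, then $to_j\le\omega_j/(4\bar\omega)$, and so $t/\lambda_{ji}\le\omega_j/\rho$. In either case a suitable $a_j=\pm tv_{ji}^*$ satisfies

$$\langle a_j\cdot x_j\rangle\ge\omega_j/(8\bar\omega),\qquad\|a_j\|_j^*\lesssim M_1\omega_j/\rho .$$

Some subset of the numbers $\langle a_j\cdot x_j\rangle$ has its sum in $[\rho/(8\bar\omega),\frac12]$. Keep these $a_j$, set the others to zero, and take $\theta=0$. This proves the proposition in this case.

We may now assume that

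$$\sum_{j\in U}\omega_j<\rho.\tag{11}$$

Frozen blocks have $\omega_j>1/M_1>\rho$, so they are all settled.

**Step 3: base points and moves.** For each block we choose a lattice point $X_j$ and a list of integral vectors, called *moves*. Adding any subset of its moves to $X_j$ will give a point of $Q_j$. We write $z_j$ for $X_j$ plus half the sum of its moves.

(a) For an unsettled block, Proposition 2(2) with $y=x_j$ gives a lattice point $X_j$ with $\|X_j-x_j\|_j\lesssim1$. There are no moves.

(b) For a frozen block, $y_j$ is integral. Call $i$ *wide* if $\lambda_{ji}\le\delta/(8d\mu)$, and then put $N_i=\lfloor1/(2d\lambda_{ji})\rfloor\ge\mu/\delta$. Let $X_j=y_j-\sum_{i\text{ wide}}N_iv_{ji}$, with $2N_i$ copies of each wide $v_{ji}$ as moves. All resulting points are within local distance 1 of $x_j$, so they lie in $Q_j$ by (3). Here $z_j=y_j$.

(c) Each remaining block receives one random move, independently of the other blocks. Choose an active $i$ uniformly. Let $k\le6k_j$ be the least multiple of $h_j$ that is at least $4\lambda_{ji}$. Choose an integer $t$ uniformly subject to $1\le|t|\le k/(4\lambda_{ji})$. If no index is active, use $k=h_j$ and $t=0$.

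By (3), the integral points $p=ky_j$ and $p'=p+tv_{ji}$ lie in $kQ_j$. By the definition of $\kappa$, there are lattice points $s_l,s_l'$ of $Q_j$ with

$$(\kappa+1)p+\kappa p'=\sum_{l=1}^Ns_l,\qquad \kappa p+(\kappa+1)p'=\sum_{l=1}^Ns'_l,\qquad N=(2\kappa+1)k .$$

Choose $l$ uniformly, put $X_j=s_l$, and let the move be $\xi_j=s_l'-s_l$.

We record two properties of (c). First, $\mathbb Ez_j=y_j$, since $t$ is symmetric. By Proposition 2(2), all possible points $s_l,s_l'$ are within local distance $O(\kappa k_j)$ of $x_j$. Inactive indices have $\lambda_{ji}\ge Dk_j$, so for large $C_1$ all these points have the same inactive coordinates. Thus $\xi_j$ and $z_j-y_j$ lie in the span of the active vectors. Applying Proposition 2(2) for each fixed $i,t$ also gives

$$\|\xi_j\|_j,\ \|z_j-y_j\|_j\lesssim\kappa k_j,\qquad \mathbb E\|z_j-y_j\|_j\lesssim1.\tag{12}$$

Second, for every character $\theta$,

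$$\mathbb E\|\theta A_j\xi_j\|\gtrsim\kappa^{-1}\min\big(1/h_j,V_j(\theta)\big).\tag{13}$$

To see this, fix $i$ and put $\chi=\theta A_jv_{ji}$ and $T=\lfloor k/(4\lambda_{ji})\rfloor$. Since $\sum_l(s_l'-s_l)=tv_{ji}$, the average over $l$ is at least $\|t\chi\|/N$. Some $1\le t_0\le T$ has $\|t_0\chi\|\ge\min(\frac14,T\|\chi\|)$. The inequality $\|t_0\chi\|\le\|t\chi\|+\|(t_0-t)\chi\|$ shows that the average of $\|t\chi\|$ is at least $\|t_0\chi\|/3$. The expectation for this $i$ is therefore $\gtrsim\kappa^{-1}\min(1/k,\|\chi\|/\lambda_{ji})$. Now use $k\le4\lambda_{ji}+h_j$ and average over $i$.

**Step 4: fixing the random choices.** Let $g_1,g_2,\dots\in G$ be the images of all moves under their matrices $A_j$.

Suppose that $V(\theta)>\mu_1$, and put $V_j'=\mu_1V_j(\theta)/V(\theta)$. By (7) and (8), $V_j(\theta)\lesssim(V(\theta)+M)\omega_j$, and so $V_j'\lesssim M\omega_j$. It follows that $V_j'\lesssim\min(1/h_j,V_j(\theta))$. The $V_j'$ sum to $\mu_1$, and by (11) the blocks in $U$ contribute at most half of this. For large $C_2$, (13) shows that the moves of type (c) contribute at least $4\mu$ in expectation to $\sum_l\|\theta g_l\|$. By (4), with probability at least $1-e^{-\mu}$,

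$$\sum_l\|\theta g_l\|>\mu.\tag{14}$$

Suppose that $V(\theta)\le\mu_1$. Define $\alpha_j$ by $\alpha_j\cdot v_{ji}=\langle\theta A_jv_{ji}\rangle$ for all $i$, so that $a_j=\theta A_j-\alpha_j$ is integral. In a block of type (c), (9) gives $V_j(\theta)<1$. Hence $|\alpha_j\cdot v|\lesssim V_j(\theta)\|v\|_j$ on the span of the active vectors. By (9) and (12),

$$|\alpha_j\cdot\xi_j|\le\delta.\tag{15}$$

Moreover, the variables $\alpha_j\cdot(z_j-y_j)$ are independent, have mean zero, are bounded by $O(\kappa\delta_1)$, and have total variance $O(\kappa\delta_1\mu_1)$. For large $C_3$, Bernstein's inequality gives

$$\Big|\sum_{j\text{ of type (c)}}\alpha_j\cdot(z_j-y_j)\Big|\le\tfrac1{32}\tag{16}$$

with probability at least $1-2^{-\Gamma-1}$.

There are at most $2^\Gamma$ characters. We can therefore fix an outcome in which each satisfies (14) or (16), according to its case.

**Step 5: the split.** The element $u=b-\sum_jA_jX_j$ is not a subset sum of the $g_l$, because $P$ has no integral point. By Proposition 3, some $\theta$ with $\sum_l\|\theta g_l\|\le\mu$ violates (5). By (14), $V(\theta)\le\mu_1$. Let $\alpha_j,a_j$ be as in Step 4.

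In blocks that are not frozen, (9) gives $\|\alpha_j\|_j^*\lesssim1/k_j$. In a frozen block, each wide index satisfies $2N_i|\alpha_j\cdot v_{ji}|\le\mu$. So $|\alpha_j\cdot v_{ji}|\le\delta$ for these indices, and $\|\alpha_j\|_j^*\lesssim\mu/\delta$. By (10), in all blocks

$$\|\alpha_j\|_j^*\lesssim(\mu/\delta)M_1\omega_j.\tag{17}$$

Together with (15), the bound on wide indices shows that the first condition of (5) holds. The second must therefore fail. Since $b=\sum_jA_jx_j$, we have modulo 1

$$\theta u-\tfrac12\sum_l\langle\theta g_l\rangle\equiv\theta b-\sum_j\alpha_j\cdot z_j=a\cdot x-\sum_j\alpha_j\cdot(z_j-x_j).$$

In the last sum, the terms $\alpha_j\cdot(y_j-x_j)$ of settled blocks total $O((\mu/\delta)M_1\bar\omega\rho)$ by (17). The same bound holds for the terms of unsettled blocks, by (11). For large $C_5$, (16) then shows that the sum is at most $\frac1{16}$ in absolute value. Hence $\|a\cdot x\|\ge\frac1{16}$, and (17) completes the proof. □

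## 5 Blocks Whose Faces Are All Spanning

We next construct a potential of small range that is strongly convex with respect to weights satisfying (7).

**Proposition 5.** *There is a function $\Phi$ on $\prod_jQ_j$ whose values lie in an interval of length $O(\Gamma^2)$, with the following property. For each $x\in\prod_jQ_j$ there are weights satisfying (7) such that*

$$\tfrac12\big(\Phi(x+v)+\Phi(x-v)\big)-\Phi(x)\gtrsim\frac1L\sum_j\omega_j\|v_j\|_j^2$$

*whenever $x\pm v\in\prod_jQ_j$ and $\|v_j\|_j\le\frac13$ for all $j$.*

*Proof.* Let $\psi_j$ be given by Proposition 2(3), and put

$$E_j(\theta,x)=\big(W_j(\theta)+1/n\big)^{1-\gamma}\psi_j(x_j)^\gamma,\qquad E=\sum_jE_j .$$

We can choose $\gamma\in(0,1)$ with $\gamma\gtrsim1/L$ such that $E_j/(W_j+1/n)\in[\frac14,2]$. The function $E_j$ is even and subadditive in $\theta$. Hölder's inequality, the concavity of $W_j$ and Proposition 2(3) give

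$$E_j(\theta,x)-\tfrac12\big(E_j(\theta,x+v)+E_j(\theta,x-v)\big)\gtrsim\gamma E_j(\theta,x)\|v_j\|_j^2.\tag{18}$$

Let $T$ range over the powers of two in $[1,4(n+1)]$, and define

$$Z_T(x)=\sum_\theta e^{-E(\theta,x)/T},\qquad \Phi=\sum_T\ln Z_T .$$

Since $E(0,x)\le2$, we have $-2\le\ln Z_T\le\Gamma$. This bounds the range of $\Phi$.

Fix $x$. Let $\mathbb E_T$ be expectation with respect to the probabilities $e^{-E(\theta,x)/T}/Z_T$, and put

$$\omega_j=64\sum_T\mathbb E_T E_j/T .$$

The entropy of this distribution is $\mathbb E_TE/T+\ln Z_T$, and it is at most $\Gamma$. Hence $\bar\omega\lesssim\Gamma^2$.

Given $\theta_0$, take the least $T\ge E(\theta_0,x)$. Then $T\le4(W(\theta_0)+1)$. By subadditivity, translation by $\theta_0$ changes each probability by a factor of at most $e$. Averaging $E_j(\theta_0,x)\le E_j(\theta,x)+E_j(\theta+\theta_0,x)$ over $\theta$ gives $E_j(\theta_0,x)\le4\,\mathbb E_TE_j$. This proves (7).

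Finally, Jensen's inequality gives

$$\ln Z_T(x\pm v)-\ln Z_T(x)\ge\mathbb E_T\big[E(\theta,x)-E(\theta,x\pm v)\big]/T .$$

Average over the two signs, apply (18), and sum over $T$. □

*Proof of Theorem 1.* Put $f(x)=c\cdot x-c_0$. Let $K$ be an iterated split closure of $P$ on which $f\le H$, where $1\le H\le2^{O(L)}$ is a power of two. We show that $f<H/2$ on $K^{(R)}$ for some $R\lesssim(\kappa^dmL)^{C'}$, with $C'$ absolute.

Add the block $Q_0=[1,32H]$ and the linking equation $x_0=16f(x)$. The enlarged system has size $O(L)$. It has no integral point, since the inequality is valid. Let $\Phi$ be its potential, regarded as a function of the original $x$, and let $1\le\Delta\lesssim\Gamma^2$ bound the length of its range. Put

$$\Psi=\Phi+4\Delta f/H .$$

Let $x\in K^{(r)}$ with $r\ge1$ and $f(x)\ge H/4$. Take $\omega$ from Proposition 5 and $a,\theta$ from Proposition 4. Since $x_0$ is an integral affine function of $x$, (2) applies to the form $a$. Let $v$ be $\frac1{16}$ of the resulting displacement. Then $x\pm v\in K^{(r-1)}$ and $a\cdot v\ge1/(16B)$.

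For $j\ge1$ we have $\|v_j\|_j\le\frac1{16}$. The bound $f\le H$ gives $|v_0|\le H$. As $4H\le x_0\le16H$, we get $x_0\pm v_0\in Q_0$ and $\|v_0\|_0\le\frac13$. Since $v$ preserves the linking equations,

$$\frac1{16B}\le\sum_j(a_j-\theta A_j)\cdot v_j\le B\sum_j\omega_j\|v_j\|_j\le B\Big(\bar\omega\sum_j\omega_j\|v_j\|_j^2\Big)^{1/2}.$$

By Proposition 5, one of the points $x\pm v$ increases $\Psi$ by at least a constant times $1/(LB^4\Gamma^2)$.

Now suppose that some point of $K^{(R)}$ has $f\ge H/2$, and iterate this step from it. Since $\Psi$ increases and $\Phi$ varies by at most $\Delta$, we always have $f\ge H/4$. So all $R$ steps can be made. But $\Psi$ can increase by at most $3\Delta$ in total. This is a contradiction for some $R\lesssim LB^4\Gamma^4$.

After $O(L)$ such halvings we have $f<1$, and one more round gives $f\le0$. □

By Proposition 1, Theorem 1 implies Theorem 2(1).

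## 6 Blocks with a Face That Is Not Spanning

In contrast to the previous section, a single face that is not spanning permits linear rank. A simple example is the tetrahedron whose vertices are the 0-1 vectors of even weight in $\mathbb R^3$.

*Proof of Theorem 2(2).* Take $Q\in\mathcal F$ and $p,k,t$ as in Proposition 1(2). Put $n=tk$ and

$$P=\Big\{x\in Q^n\;\Big|\;\sum_jx_j=tp\Big\}.$$

This polytope has no integral point. Let $F$ be the face of $Q$ with $p/k$ in its relative interior, and fix a basis of the lattice of integral vectors parallel to $F$. Choose $\sigma>0$ and a neighborhood $Y$ of $p/k$ in $F$ such that $y\pm\sigma v\in F$ for every $y\in Y$ and every basis vector $v$. Put $N=2\lceil1/\sigma\rceil$.

Let $S_s$ be the set of solutions of $\sum_jx_j=tp$ in which at most $s$ blocks, called *fixed*, are lattice points of $F$, and all remaining *free* blocks have a common value $y$. There is $\beta\in(0,\frac12)$, independent of $n$, such that $y\in Y$ whenever $s\le\beta n$. For such $s$ we have $S_s\subseteq P$.

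We claim that if $s+N\le\beta n$ and $S_{s+N}\subseteq P^{(r)}$, then $S_s\subseteq P^{(r+1)}$.

Let $x\in S_s$, and let $I$ be any set of at most $N$ free blocks. Assign arbitrary values in $F$ to the blocks of $I$, and adjust the common value of the other free blocks to keep the sum. This defines an affine map on $F^I$. Its image contains $x$, and it sends vertices into $S_{s+N}$. So its image lies in $P^{(r)}$.

Consider an integral form $a$. Take a maximal family of disjoint pairs of free blocks $j,j'$ for which $a_j-a_{j'}$ is not constant on $F$. There are two cases.

1. *There are at least $N/2$ pairs.* Let $I$ consist of $N/2$ of them. For each pair, choose a signed basis vector $v$ with $(a_j-a_{j'})\cdot v\ge1$, and move the two blocks by $\sigma v$ and $-\sigma v$. This displacement $u$ satisfies $x\pm u\in P^{(r)}$ and $a\cdot u\ge1$. So no split cut in direction $a$ removes $x$.

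2. *There are fewer than $N/2$ pairs.* Let $I$ be their union. By maximality, the forms $a_j$ of the remaining free blocks agree on vectors parallel to $F$. Fix a lattice point $s_0\in F$. At the image of a vertex of $F^I$, the sum of $x_j-s_0$ over these blocks is integral and parallel to $F$. Hence $a\cdot x$ is an integer at each such point. As $x$ is a convex combination of these points, it again survives.

This proves the claim. Therefore $P^{(r)}\supseteq S_0\ne\emptyset$ for $r\le\beta n/N$.

Finally, combine the $d$ equations into one with multipliers $1,q,\dots,q^{d-1}$, where $q=O(n)$ exceeds twice the largest possible residual. This enlarges the relaxation and creates no integral point. The resulting system has $m=1$ and size $O(\log n)$. □

## 7 Continuous Variables and Numerically Stable Cuts

With continuous variables the split rank can be infinite [6], so an error must be allowed. Consider

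$$P=\Big\{(x,y)\in\prod_{j=1}^nQ_j\;\Big|\;Ax+A'y\le b\Big\},$$

where $x$ collects the integer variables, $y$ collects the continuous ones, and there are $m$ linking rows. Each $Q_j$ is a polytope in at most two variables that equals the convex hull of its mixed integer points. Variable bounds and fixed-charge arcs are examples.

**Definition 3.** An inequality is *$\varepsilon$-stable* if it holds at all mixed integer points of $\prod_jQ_j$ that violate each linking row by at most $\varepsilon$. □

**Theorem 3.** *In this setting, suppose that $m$, $n$, the vertex coordinates and all coefficients, which may be real, are at most $2^L$ in absolute value. Let $\varepsilon=2^{-L}$. If $c\cdot x+c'\cdot y\le c_0$ is $\varepsilon$-stable, then $c\cdot x+c'\cdot y\le c_0+\varepsilon$ has split rank $(mL)^{O(1)}$.*

*Proof.* Let $T=2^{C'L}$ and $M=2^{20L}T$, where $C'$ is a large absolute integer. We replace $y$ by integer variables $z$. Let $\tilde Q_j$ be the convex hull of the integral $(x_j,z_j)$ for which some $(x_j,y_j)\in Q_j$ has $\|z_j-My_j\|_\infty\le T+1$. It has dimension at most two, so $\kappa(\tilde Q_j)=1$.

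Replace each linking row $a\cdot x+a'\cdot y\le a_0$, and likewise the cut, by

$$\lfloor M^2a\rfloor\cdot x+\lfloor Ma'\rfloor\cdot z\le\lfloor M^2(a_0+\varepsilon/2)\rfloor .$$

Call the resulting polytope $\tilde P$. If $(x,y)\in\prod_jQ_j$ and $\|z-My\|_\infty\le T+1$, the new left side differs from $M^2$ times the old one by at most $\varepsilon M^2/4$. By stability, the new cut is therefore valid for the integral points of $\tilde P$. By Theorem 1 it has split rank $R=(mL)^{O(1)}$, and $R\le T$ if $C'$ is large.

We claim that for $r\le T$,

$$(x,y)\in P^{(r)},\quad\|z-My\|_\infty\le T-r\quad\Longrightarrow\quad(x,z)\in\tilde P^{(r)}.$$

For $r=0$ the rows hold by the error bound. To check the blocks, write $(x_j,y_j)$ as a convex combination of mixed integer points, keep the offset $z_j-My_j$ fixed, and round the resulting $z$-coordinates up and down.

For the induction step, consider a split. If it involves some coordinate of $z$, move that coordinate by $\pm1$ to leave the split on both sides. Otherwise use the corresponding decomposition of $(x,y)$ in $P^{(r-1)}$, keeping $z-My$ fixed. This proves the claim.

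Taking $r=R$ and $z=My$ gives the theorem. □

Theorem 3 applies to the lifted triangle inequalities $(\phi,\pi)$ of [9] when the variables are bounded. If the two rows hold only up to an error vector $e$, then appending $e$ as a continuous column shows that the left side of the cut is at least $1-\pi(e)$. Suppose that the data, the bounds, the number of variables, the cut coefficients and the values of $\pi$ on $[-1,1]^2$ are at most $2^L$. Applying Theorem 3 with $3L$ in place of $L$, the cut with right side $1-2^{-L}$ has split rank $L^{O(1)}$.

## 8 Conclusion

We studied the split rank of cuts derived from a few rows that link many blocks of fixed dimension. When the blocks have the integer decomposition property, the rank is polynomial in the number of linking rows and in the bit length of the numbers. It depends on the number of variables only through its logarithm. For a fixed finite family of blocks, such a bound holds exactly when all faces are spanning. In this setting, cuts with few linking rows and small coefficients can have high rank only because of faces that are not spanning.

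The exponent in Theorem 1 is large, and we have not tried to optimize it. The theorems concern full split closures and do not provide a separation algorithm. It remains open whether the dependence on $d$ can be made polynomial, and which invariant replaces $\kappa$ in a dichotomy for infinite families of blocks.
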